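# Duality for shift-invariant infinite monotropic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that an infinite horizon monotropic problem with causal, time-invariant linear constraints and nonnegative closed convex costs has the same value as its finite support dual, provided the recession directions of the costs do not change with time. No compactness, summability, feasibility or constraint qualification is assumed. When time is replaced by a graded monoid, this statement holds if and only if the monoid is Noetherian; it is thus true on $\mathbb N^d$ and false on the binary tree. The proof rests on a characterization of the closed subspaces that give zero gap, feasible or not, for all nonnegative costs with prescribed recession directions. For constraints that are periodic on the whole lattice $\mathbb Z^d$, we obtain algebraic criteria for this property when $d=1$ or when each site carries one variable with monotone nonconstant cost, and we show that it is undecidable in general for $d=5$.

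**Keywords** Monotropic optimization · Zero duality gap · Finite support dual · Infinite horizon planning · Noetherian monoid · Tropical variety

**Mathematics Subject Classification** 90C25 · 90C46 · 90C48 · 03D35

## 1 Introduction

A monotropic problem asks for the infimum of a separable convex function over a linear subspace $K$:

$$\inf\ \sum_{i\in I}f_i(x_i)\qquad\text{s.t.}\quad (x_i)_i\in K .$$

When $I$ is finite and the $f_i$ are proper closed convex functions of one real variable, Rockafellar's theorem [22] states that this problem and its Fenchel dual have the same value as soon as one of them is feasible. No constraint qualification is needed. Versions with multidimensional blocks are given in [3,7].

For infinite $I$ the theorem is false, already for linear programs [20], and the known substitutes need further hypotheses. Burachik and Majeed [8] assume that a sum of epigraphs is closed. Luc and Volle [21] show that a condition of this kind characterizes strong duality for a given problem. Extending the truncation method of Ghate [13], they also prove that dual vectors of finite support close the gap for feasible problems whose costs are nonnegative, have compact domains and have summable suprema. The situation is similar in infinite horizon planning, a main source of these problems. Grinold [14] points out that duality gaps occur there, and [15,16] give conditions on the data under which finite horizon approximations converge. The duality theorems of [12,23,24] rely on bounds, regularity or transversality conditions.

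The aim of this paper is to show that, for nonnegative costs, such hypotheses can be replaced by a symmetry that many planning models already have. The simplest instance is the linear program

$$\inf\ \sum_{t\ge0}\beta^t\langle c,x_t\rangle\qquad\text{s.t.}\quad \sum_{s\le t}A_{t-s}x_s\ge b_t,\quad x_t\ge0\quad(t\ge0),$$

with $\beta>0$ and $c\ge 0$. For all matrices $A_t$ and all right-hand sides $b_t$, its value equals the value of its finite support dual, is the limit of the finite horizon values, and is attained when finite. Activities with zero cost may be unbounded, so this does not follow from compactness.

We then determine how far this phenomenon extends. Call a subspace *gap-free* for a given pattern of recession directions if the primal and dual values agree in $[0,+\infty]$ for all nonnegative closed convex costs with that pattern. As in Rockafellar's theorem, primal feasibility is not assumed. We obtain the following results.

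1. A closed subspace is gap-free if and only if bounding finitely many variables never bounds infinitely many others that were not bounded before (Theorem 1).
2. Let the periods form a graded monoid, and let the pattern be the same in all periods. All subspaces invariant under delays are gap-free if and only if the monoid is Noetherian (Theorem 2). This is the main result. It covers $\mathbb N$ and every $\mathbb N^d$, with unlimited memory in the constraints.
3. On the full lattice $\mathbb Z^d$, invariance alone is not enough. We characterize the gap-free periodic systems for $d=1$ (Theorem 3), and for every $d$ when each site has one variable with monotone nonconstant cost (Theorem 4). With several such variables the property is undecidable for $d=5$ (Theorem 5).

To our knowledge Theorem 2 is new even for the linear program above. We do not claim dual attainment. We also do not treat costs of both signs, which several of the cited works allow.

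The paper is organized as follows. Section 2 fixes the notation, and Sect. 3 proves the general criterion. Section 4 contains the main theorem. Periodic problems are studied in Sect. 5, and the undecidability result is proved in Sect. 6. The last section gives applications to infinite horizon planning and control, with examples showing that the hypotheses on the costs cannot be dropped.

## 2 Preliminaries

Throughout, $\mathbb N=\{0,1,2,\dots\}$, $I$ is a countable set, and $X_i$, $i\in I$, are finite dimensional Euclidean spaces. The space $\mathcal X=\prod_iX_i$ carries the product topology. Its dual $\mathcal X^*$ consists of the families of finite support, and $\mathcal X_S^*$ denotes those supported in $S\subset I$. We fix a closed linear subspace $K\subset\mathcal X$, with annihilator $K^\perp\subset\mathcal X^*$. The indicator and support functions of a set $C$ are written $\delta_C$ and $\sigma_C$. The following facts are classical.

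**Lemma 1** *Let $S\subset I$.*

*(i) Every linear subspace $L\subset\mathcal X^*$ satisfies $L^{\perp\perp}=L$. In particular, if $K$ is defined by equations of finite support, then $K^\perp$ is their linear span.*

*(ii) The annihilator of $\{x\in K: x_i=0\text{ for } i\in S\}$ is $K^\perp+\mathcal X_S^*$.*

*(iii) The projection of $K$ onto $\prod_{i\in S}X_i$ is closed.*

*Proof* The space $\mathcal X$ is the full algebraic dual of $\mathcal X^*$. This gives (i), and (ii) follows because $K=K^{\perp\perp}$. A point in the closure of the projection is a linear form on $\mathcal X_S^*$ that vanishes on $K^\perp\cap\mathcal X_S^*$. It extends to a linear form on $\mathcal X^*$ vanishing on $K^\perp$, that is, to an element of $K$. □

We shall also use Stiemke's alternative, which holds over every ordered field $\mathbb F$: a subspace of $\mathbb F^n$ contains a vector with all entries positive if and only if its annihilator contains no nonzero nonnegative vector.

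Let $f_i:X_i\to[0,+\infty]$ be proper, convex and lower semicontinuous. As in [21], we consider

$$(P)\quad \inf_{x\in K}\ \sum_{i\in I}f_i(x_i),\qquad\qquad (D)\quad \sup_{y\in K^\perp}\ -\sum_{i\in I}f_i^*(y_i).$$

Infinite sums are limits of finite partial sums. The dual sum exists because all but finitely many of the terms $-f_i^*(y_i)$ equal $\inf f_i\ge0$. Problem (P) is *feasible* if its value is finite. For finite $F\subset I$, the truncated value is $v_F=\inf_{x\in K}\sum_{i\in F}f_i(x_i)$. The Fenchel inequality, summed over finite sets containing the support of $y$, gives

$$0\le\sup(D)\le\sup_F v_F\le\inf(P).\tag{1}$$

A *type* is a partition $I=I_0\cup I_+\cup I_*$ such that $X_i=\mathbb R$ for $i\in I_+$. The family $(f_i)_i$ *has this type* if

- for $i\in I_0$, the sublevel sets of $f_i$ are bounded;
- for $i\in I_+$, $f_i$ is nonincreasing and not constant, for example $f_i=\delta_{[a,+\infty)}$;
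- for $i\in I_*$, $f_i$ is constant.

We say that $K$ is *gap-free* for a type if $\inf(P)=\sup(D)$ for every family of that type.

**Remark 1** A proper closed convex function on $\mathbb R$ either has bounded sublevel sets or is monotone. Hence, after changing the signs of some variables, every family of nonnegative scalar costs has a type. Fixing the type amounts to fixing the recession cone of each cost. The compact domains of [21, Sect. 7] belong to the case $I=I_0$.

## 3 A criterion for zero duality gap

Fix a type, and put $Y=\{y\in K^\perp: y_i=0\text{ for }i\in I_*\}$. For $S\subset I_+$, an *$S$-certificate* is a vector $y\in Y$ that is nonnegative on $I_+\setminus S$. Define

$$[S]=S\cup\{i\in I_+:\ y_i>0\text{ for some $S$-certificate }y\}.$$

A bound on the total cost bounds the variables in $I_0$, and bounds those in $I_+$ from below. If the variables in $S$ are also bounded, the equations $\langle y,x\rangle=0$ bound every variable in $[S]$. Note that an $S$-certificate vanishes on $I_+\setminus[S]$. We write $U=I_+\setminus[\emptyset]$.

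**Lemma 2** *The map $S\mapsto[S]$ is increasing, and the following assertions hold.*

*(i) $[[S]]=[S]$.*

*(ii) For every finite set $E\subset I_+\setminus[S]$ there is $h\in K$ that vanishes on $I_0\cup[S]$ and is positive on $E$.*

*Proof* Monotonicity is clear. Let $y$ be an $[S]$-certificate with $y_i>0$, where $i\in I_+\setminus S$. For each of the finitely many $k\in[S]\setminus S$ with $y_k<0$, add to $y$ a large multiple of an $S$-certificate that is positive at $k$. The result is an $S$-certificate that is positive at $i$. This proves (i).

Suppose that (ii) fails. By Stiemke's alternative, some nonzero nonnegative vector supported in $E$ annihilates $\{h\in K:h=0\text{ on }I_0\cup[S]\}$. By Lemma 1(ii), it agrees with some $y\in K^\perp$ outside $I_0\cup[S]$. Then $y$ is an $[S]$-certificate that is positive somewhere on $E$, contrary to (i). □

**Theorem 1** *For a closed subspace $K$ and a type, the following statements are equivalent.*

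*(i) $K$ is gap-free.*

*(ii) $[F]\cap U$ is finite for every finite set $F\subset I_+$.*

*If they hold, then $\sup_Fv_F=\inf(P)$ for every family of this type. If in addition (P) is feasible and each $f_i$, $i\in I_+$, attains its infimum, then (P) has an optimal solution.*

*Proof* Assume (ii). By (1) we may suppose that $\bar v=\sup(D)$ is finite. Put $m_i=\inf f_i$ and $f(x)=\sum_if_i(x_i)$. Taking $y=0$ in (D) shows that $\sum_im_i<+\infty$. Hence $f$ is proper, and $f^*(y)=\sum_if_i^*(y_i)$ on $\mathcal X^*$ by [21, Proposition 1].

The function $p(u)=\inf_{x\in K}f(x+u)$ is convex and nonnegative, and $p^*=f^*+\delta_{K^\perp}$. Therefore $\bar v=p^{**}(0)$ is the value at $0$ of the lower semicontinuous hull of $p$. Since $\mathcal X$ is metrizable, there are $x^n\in K$ and $u^n\to0$ with $f(x^n+u^n)\to\bar v$. Let $B=I_0\cup[\emptyset]$.

*Claim 1. There is $\bar x\in K$ such that $\sum_{i\in B}f_i(\bar x_i)+\sum_{i\notin B}m_i\le\bar v$.*

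The sequence $(x_i^n)_n$ is bounded for $i\in I_0$. It is bounded below for $i\in I_+$, because $f_i$ then tends to $+\infty$ at $-\infty$. For $i\in[\emptyset]$, choose an $\emptyset$-certificate $y$ with $y_i>0$. The equation $\langle y,x^n\rangle=0$ bounds $x_i^n$ from above. Thus a subsequence converges in every coordinate of $B$. By Lemma 1(iii), its limit extends to some $\bar x\in K$. Lower semicontinuity and Fatou's lemma give the inequality.

*Claim 2. For every $\gamma\in\mathbb R^U$ there is $x\in K$ with $x=\bar x$ on $B$ and $x\ge\gamma$ on $U$.*

Exhaust $I_+$ by finite sets $\emptyset=F_0\subset F_1\subset\cdots$, and put $S_n=[F_n]$. By (ii), each set $S_{n+1}\setminus S_n$ is finite. Lemma 2 gives $h^n\in K$ that vanishes on $I_0\cup S_n$ and is positive on $S_{n+1}\setminus S_n$. Choose $\lambda_0,\lambda_1,\dots$ successively so that

$$\bar x+\lambda_0h^0+\dots+\lambda_nh^n\ge\gamma\quad\text{on }S_{n+1}\setminus S_n .$$

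Later terms do not change these coordinates. The partial sums are therefore eventually constant in each coordinate of $I_0\cup I_+$. By Lemma 1(iii), their limit extends to an element of $K$, which proves the claim.

Given $\varepsilon>0$, choose $\gamma$ with $\sum_{i\in U}(f_i(\gamma_i)-m_i)\le\varepsilon$. The costs are nonincreasing on $U$ and constant on $I_*$, so the vector of Claim 2 satisfies $f(x)\le\bar v+\varepsilon$. This proves (i). If the infima are attained, we may take $\varepsilon=0$. The assertion about $v_F$ follows from (1).

Conversely, suppose that $[F]\cap U$ is infinite for some finite $F$. Choose distinct indices $i_1,i_2,\dots$ in $([F]\cap U)\setminus F$, and $F$-certificates $y^k$ with $y^k_{i_k}=1$. Put

$$\gamma_{i_k}=1+k\sum_{i\in F}|y_i^k|,$$

and $\gamma_i=0$ for the other $i\in I_+$. Take $f_i=\delta_{\{0\}}$ on $I_0$, $f_i=\delta_{[\gamma_i,+\infty)}$ on $I_+$, and $f_i=0$ on $I_*$. A vector $x\in K$ of finite cost would satisfy

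$$\gamma_{i_k}\le x_{i_k}\le\Big(\max_{i\in F}x_i\Big)\sum_{i\in F}|y^k_i|\qquad\text{for all }k,$$

which is impossible. So $\inf(P)=+\infty$. On the other hand, Lemma 2(ii) with $S=\emptyset$ shows that every truncated value is $0$. By (1), $\sup(D)=0$. □

**Remark 2** Condition (ii) is void when $I=I_0$. Theorem 1 therefore contains [21, Theorem 4], without its summability and feasibility assumptions. The triangular construction in Claim 2 is modelled on the one used for infinite systems of equations by Eidelheit [10]. The problem built in the converse part is infeasible, so (ii) need not be necessary if only feasible problems are considered. This qualification also applies to Theorems 3 and 4, but not to Theorems 2 and 5.

## 4 Duality for causal problems

By a *graded monoid* we mean a monoid $M$ with a degree $|\cdot|:M\to\mathbb N$ such that $|\mu\nu|=|\mu|+|\nu|$, only the unit has degree $0$, and each degree has finitely many elements. It is *Noetherian* if every set $L\subset M$ with $ML\subset L$ equals $ME$ for some finite $E\subset L$. The monoids $\mathbb N^d$ are Noetherian by Dickson's lemma [9]. The monoid of words in two letters $a,b$, which indexes the binary scenario tree, is not: none of the words $ba^k$ is a suffix of another.

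Let $J$ be a finite set, $I=M\times J$ and $X_{(\nu,j)}=X_j$. The monoid acts on $I$ by $\mu(\nu,j)=(\mu\nu,j)$. The *delay* by $\mu$ and its transpose are

$$(T_\mu x)_i=\sum_{k:\ \mu k=i}x_k,\qquad (T_\mu^*y)_k=y_{\mu k}.$$

For $M=\mathbb N$, the delay by one period sends $(x_0,x_1,\dots)$ to $(0,x_0,x_1,\dots)$. We call $K$ *causal* if $T_\mu K\subset K$ for all $\mu\in M$. For example, when $M=\mathbb N^d$, any family of matrices $(A_t)_t$ defines the causal subspace

$$K=\Big\{x:\ \sum_{0\le s\le t}A_{t-s}x_s=0\ \text{ for all }t\in\mathbb N^d\Big\}.\tag{2}$$

A type is *stationary* if it is induced by a partition $J=J_0\cup J_+\cup J_*$. The costs themselves, including their domains, may still vary from period to period.

**Theorem 2** *For a graded monoid $M$, the following statements are equivalent.*

*(i) $M$ is Noetherian.*

*(ii) Every closed causal subspace is gap-free for every stationary type.*

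*(iii) $\inf(P)=\sup(D)$ for every feasible problem with a closed causal subspace and costs of stationary type.*

*Proof* Assume (i). We verify condition (ii) of Theorem 1.

If $y$ is an $\emptyset$-certificate, so is $T_\mu^*y$. Hence $\mu k\in[\emptyset]$ implies $k\in[\emptyset]$, which means that $MU\subset U$. Since $M$ is Noetherian and $J$ is finite, $U=ME$ for some finite $E\subset U$. By Lemma 2 there is $h\in K$ that vanishes on $I_0\cup[\emptyset]$ and is positive on $E$. Its other entries may have either sign. For $i\in U$ put

$$\rho(i)=\max\{|\mu|:\ i\in\mu E\}.$$

The sublevel sets of $\rho$ are finite. Moreover, for $k\in U$,

$$\rho(\mu k)\ge|\mu|+\rho(k),\qquad\text{and}\qquad \rho(k)\ge1\ \text{ if }k\notin E.\tag{3}$$

Let $F\subset I_+$ be finite, and let $r_0$ be an upper bound of $\rho$ on $F\cap U$. It suffices to show that $\rho\le r_0$ on $U\cap\operatorname{supp}y$ for every $F$-certificate $y$. Suppose that the maximum $r$ of $\rho$ on this set exceeds $r_0$. It is attained at an index $\mu e$ with $e\in E$ and $|\mu|=r$. Since $T_\mu h\in K$,

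$$0=\langle y,T_\mu h\rangle=\sum_{k\in U}y_{\mu k}h_k .\tag{4}$$

The indices outside $U$ do not contribute, because $h_k=0$ on $I_0\cup[\emptyset]$ and $y_{\mu k}=0$ for $k\in I_*$.

If $k\in U\setminus E$, then $\rho(\mu k)>r$ by (3), so $y_{\mu k}=0$. If $k\in E$, then $\rho(\mu k)\ge r>r_0$. Hence $\mu k\notin F$ and $y_{\mu k}\ge0$, while $h_k>0$. All terms in (4) are thus nonnegative, and the term $k=e$ is positive. This contradiction proves (ii).

Clearly (ii) implies (iii). Suppose finally that (i) fails, and let $L$ with $ML\subset L$ have no finite generating set. Let $M_+$ be the set of elements of positive degree. By induction on the degree, $L\setminus M_+L$ generates $L$. It therefore contains distinct elements $\nu_0,\nu_1,\dots$. With one real variable per period, let

$$K=\{x\in\mathbb R^M:\ x=0\text{ outside }L,\quad x_{\nu_k}=x_{\nu_1}-(k-1)x_{\nu_0}\text{ for }k\ge1\}.$$

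For $x\in K$ and $\mu\in M_+$, the vector $T_\mu x$ is supported in $M_+L$, so it belongs to $K$. Thus $K$ is closed and causal.

Following the pattern of the semi-infinite examples in [20], take $f_{\nu_0}(u)=\max\{0,1-u\}$ and $f_\nu=\delta_{\mathbb R_+}$ for $\nu\ne\nu_0$. These costs have the stationary type $I=I_+$. Finite cost forces $x_{\nu_0}\le0$, and $x=0$ has cost $1$. Hence $\inf(P)=1$. Taking $x_{\nu_0}=1$ and $x_{\nu_1}$ large shows that every truncated value is $0$. By (1), $\sup(D)=0$, and (iii) fails. □

## 5 Periodic problems on lattices

We now take $I=\mathbb Z^d\times J$ with a stationary type, and

$$K=\Big\{x:\ \sum_{z\in\mathbb Z^d}A_zx_{t+z}=0\ \text{ for all }t\in\mathbb Z^d\Big\},\tag{5}$$

where finitely many matrices $A_z$ are nonzero. Identify $y\in\mathcal X^*$ with the row $\sum_ty_t\zeta^t$ of Laurent polynomials, whose components are denoted $y^j$. By Lemma 1(i), $K^\perp$ is the module generated by the rows of $A(\zeta)=\sum_zA_z\zeta^z$.

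The map $S\mapsto[S]$ commutes with translations. In particular $U=\mathbb Z^d\times J_U$ for some $J_U\subset J_+$.

**Lemma 3** *If a nonempty finite set $F\subset U$ satisfies $F+a\subset[F]$ for some nonzero $a\in\mathbb Z^d$, then $K$ is not gap-free.*

*Proof* We have $[F]+a=[F+a]\subset[F]$. So $[F]\cap U$ contains $F+ka$ for every $k\in\mathbb N$, and Theorem 1 applies. □

**Theorem 3** *Let $d=1$, let $K$ be given by (5), and let the type be stationary. The following statements are equivalent.*

*(i) $K$ is gap-free.*

*(ii) For all sufficiently small and all sufficiently large $\lambda>0$, the equation $A(\lambda)u=0$ has a solution with $u^j>0$ for $j\in J_U$ and $u^j=0$ for $j\notin J_U\cup J_*$.*

*Proof* Order the field $\mathbb R(\zeta)$ by the sign at large positive arguments. Apply Stiemke's alternative and clear denominators. Exactly one of the following holds.

(a) There is a polynomial vector $u$ with $A(\zeta)u=0$ that vanishes outside $J_U\cup J_*$ and has positive leading coefficients on $J_U$.

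(b) There is $y\in Y$ whose components $y^j$, $j\in J_U$, are not all zero, and each nonzero one has a positive leading coefficient.

By evaluation at $\lambda$, the system in (ii) is solvable for all large $\lambda$ in case (a), and for no large $\lambda$ in case (b).

In case (b), let $F$ consist of the pairs $(t,j)$ with $j\in J_U$, $y^j\ne0$ and $\deg y^j-\ell\le t<\deg y^j$. For $\ell\ge1$ large, $y$ is an $(F\cup[\emptyset])$-certificate. Since $[F\cup[\emptyset]]=[F]$, we obtain $F+1\subset[F]$. By Lemma 3, $K$ is not gap-free.

In case (a), every $F$-certificate $y$ satisfies $\sum_{j\in J_U}y^ju^j=0$, so the terms of highest degree cancel. If $U\cap\operatorname{supp}y$ is nonempty, the maximum of $t+\deg u^j$ over this set is therefore attained at an index $(t,j)$ where $y$ is negative. Such an index lies in $F$. Hence $t$ is bounded above on $[F]\cap U$ for every finite $F$.

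The same argument with $\zeta^{-1}$ in place of $\zeta$ treats small $\lambda$ and lower bounds on $t$. Theorem 1 completes the proof. □

Next let $d$ be arbitrary and let $J_+$ have one element, so that $I_+=\mathbb Z^d$. There is no restriction on $J_0$ and $J_*$. The $J_+$-components of the elements of $Y$ form an ideal $W$ of Laurent polynomials. For $w=\sum_zw_z\zeta^z\ne0$ and $\omega\in\mathbb R^d$, the initial form $\operatorname{in}_\omega w$ is the sum of the terms of $w$ for which $\langle\omega,z\rangle$ is largest. Put

$$\Omega=\{\omega\in\mathbb R^d:\ \operatorname{in}_\omega w\text{ has coefficients of both signs for every }w\in W\setminus\{0\}\}.$$

This cone is the positive part of the tropical variety of $W$; see [11,25].

We need one standard fact. There is a finite set $\mathcal G\subset W\setminus\{0\}$ such that, for every $\omega$, the forms $\operatorname{in}_\omega g$, $g\in\mathcal G$, generate an ideal containing $\operatorname{in}_\omega w$ for all nonzero $w\in W$. It is obtained by dehomogenizing a universal Gröbner basis [26, Chap. 1] of the homogenization of $W\cap\mathbb R[\zeta]$.

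**Theorem 4** *Let $K$ be given by (5), and let the type be stationary with $J_+$ a singleton. Then $K$ is gap-free if and only if $\Omega=\emptyset$ or $\operatorname{conv}\Omega=\mathbb R^d$.*

*Proof* If $W$ has a nonzero element with nonnegative coefficients, then $\Omega=\emptyset$ and $U=\emptyset$, so $K$ is gap-free. Assume from now on that it has none. Then $0\in\Omega$ and $U=\mathbb Z^d$.

Let $F$ be nonempty and finite. By the definition of $\Omega$, we have $\langle\omega,z\rangle\le\sigma_F(\omega)$ for $z\in[F]$ and $\omega\in\Omega$. If $\operatorname{conv}\Omega=\mathbb R^d$, every linear form is therefore bounded above on $[F]$. Thus $[F]$ is finite, and $K$ is gap-free.

Suppose now that $\operatorname{conv}\Omega\ne\mathbb R^d$. Translation invariance gives $[F]+F'\subset[F+F']$. Applying this twice, together with Lemma 2(i), we obtain

$$[F]+[F']\subset[F+F'].\tag{6}$$

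*Claim 1. There are nonempty finite sets $N\subset S\subset[N]$ such that $\Omega=\{\omega:\sigma_S(\omega)=\sigma_N(\omega)\}$.*

Partition $\mathbb R^d$ into finitely many classes $\Theta$ according to the tuple $(\operatorname{in}_\omega g)_{g\in\mathcal G}$. Suppose that a class $\Theta$ contains some $\omega\notin\Omega$. Then some nonzero polynomial $p=\sum_gq_g\operatorname{in}_\omega g$ has nonnegative coefficients.

Grade the Laurent ring by giving $\zeta^z$ the degree $(\langle\theta,z\rangle)_{\theta\in\Theta}$. Each $\operatorname{in}_\omega g$ is homogeneous. After passing to a homogeneous component, we may assume that the $q_g$ are homogeneous and that all nonzero products $q_g\operatorname{in}_\omega g$ have the degree of $p$. Then $w_\Theta=\sum_gq_gg\in W$ satisfies $\operatorname{in}_\theta w_\Theta=p$ for every $\theta\in\Theta$.

Let $S_\Theta$ be the support of $w_\Theta$, and let $N_\Theta\ne\emptyset$ be the set where its coefficients are negative. Then $N_\Theta\subset S_\Theta\subset[N_\Theta]$. The nonnegative function $\sigma_{S_\Theta}-\sigma_{N_\Theta}$ vanishes on $\Omega$ and is positive on $\Theta$. Let $S$ and $N$ be the Minkowski sums of these sets over all classes not contained in $\Omega$. By (6), they satisfy the claim.

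*Claim 2. There are $a\in\mathbb Z^d\setminus\{0\}$ and an integer $m\ge1$ with $a+m\operatorname{conv}N\subset m\operatorname{conv}S$.*

Cover $\mathbb R^d$ by finitely many rational polyhedral cones on each of which $\psi=\sigma_S-\sigma_N$ is linear. Let $\omega_1,\dots,\omega_r$ be a list of rational generators for all these cones. Those with $\psi(\omega_k)=0$ lie in $\Omega$, so they generate a rational cone different from $\mathbb R^d$. Choose a nonzero integer vector $a$ having nonpositive inner product with each of them. For large $m$ we have $\langle\omega_k,a\rangle\le m\psi(\omega_k)$ for every $k$. Hence $\langle\cdot,a\rangle+m\sigma_N\le m\sigma_S$ everywhere, which is the claim.

Replace $N$ and $S$ by their $m$-fold Minkowski sums. We now have $S\subset[N]$ and $a+N\subset\operatorname{conv}S$.

*Claim 3. There is a nonempty finite set $G\subset\mathbb Z^d$ with $a+N+G\subset S+G$.*

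Let $z\in a+N$. It is a rational convex combination of points of $S$, so for some integer $q\ge1$ the vector $qz$ is a sum of $q$ points of $S$. Let $G_z$ be the set of sums of $q-1$ points of $S\cup\{z\}$. An element of $z+G_z$ either has a summand in $S$ or equals $qz$. In both cases it lies in $S+G_z$. The Minkowski sum $G$ of the sets $G_z$ satisfies the claim.

For $F=N+G$ we conclude that $F+a\subset S+G\subset[F]$. By Lemma 3, $K$ is not gap-free. □

**Remark 3** The map $S\mapsto[S]$ is a bootstrap percolation closure, possibly with infinitely many rules. The half-space condition in Theorem 4 parallels the description of supercritical models in [1,6]. The lifting in Claim 1 follows the construction of tropical bases in [5], and Claim 3 is a familiar device from the integral closure of monomial ideals.

**Example 1** Take $d=2$, one variable per site, $I=I_+$, and one equation with symbol $w$. A vector $\omega$ lies outside $\Omega$ if $\operatorname{in}_\omega w$ has coefficients of one sign. It lies in $\Omega$ if $\operatorname{in}_\omega w$ has a zero with positive coordinates. These two tests give the following table.

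| Discrete equation | Symbol $w$ | $\Omega$ | Gap-free |
|---|---|---|---|
| Wave | $\zeta_1+\zeta_1^{-1}-\zeta_2-\zeta_2^{-1}$ | $\omega_1=\pm\omega_2$ | yes |
| Heat | $2\zeta_1-\zeta_2-\zeta_2^{-1}$ | $\omega_1=\lvert\omega_2\rvert$ | no |
| Laplace | $\zeta_1+\zeta_1^{-1}+\zeta_2+\zeta_2^{-1}-4$ | $\omega=0$ | no |

## 6 Undecidability for general periodic problems

We show that Theorems 3 and 4 have no effective common extension. An *orbit* of polytopes $P_1,\dots,P_n\subset\mathbb R^2\times\mathbb R^2$ is a sequence $(\xi_s)_{s\in\mathbb N}$ with $(\xi_s,\xi_{s+1})\in\bigcup_kP_k$ for all $s$. The following lemma is known [4,18]; we recall the reduction.

**Lemma 4** *It is undecidable whether finitely many polytopes in $\mathbb R^2\times\mathbb R^2$ with integer vertices have an orbit.*

*Proof* By Hooper's theorem [17], it is undecidable whether a Turing machine runs forever from some configuration, the tape being arbitrary. Name the symbols $1,3,\dots,2k-1$, and read the two halves of the tape as numbers $u,v\in[0,1]$ in base $2k+1$. Represent a configuration in state $q\in\mathbb N$ by $(2q+u,v)$.

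The state and the two leading digits determine one of finitely many disjoint closed rectangles. On each nonhalting rectangle, a step of the machine is a rational affine map. An arbitrary point can be decoded by reading digits as long as they are symbols and then filling with a fixed symbol, and this decoding commutes with the steps. Thus the graphs of the affine maps have an orbit exactly when the machine can run forever. Multiplication by a common denominator makes their vertices integral. □

**Theorem 5** *Let $d=5$ and $X_j=\mathbb R$ for all $j$. No algorithm decides, from integer matrices $A_z$ and a stationary type, whether the subspace (5) is gap-free. Nor does any algorithm decide whether $\inf(P)=\sup(D)$ for all feasible problems of that type.*

*Proof* Take polytopes $P_k$ as in Lemma 4, with vertex sets $V_k$. Let $V_k'$ be obtained from $V_k$ by exchanging the two factors of $\mathbb R^2\times\mathbb R^2$. We use the maximum norm, and fix an integer $m\ge1$ with $\sum_{v\in V_k}\|v\|\le m$ for all $k$.

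Write a site of $\mathbb Z^5$ as $(z,s)$, with $z\in\mathbb Z^2\times\mathbb Z^2$ and *level* $s\in\mathbb Z$. An *atom* is a site together with one of the labels $\mathsf C,\mathsf H,\mathsf X,\mathsf Y,\mathsf G_k,\mathsf G_k'$. Atoms are derived by the following rules, in which all vectors are integral.

(R1) $\mathsf C(z,s),\ \mathsf H(z,s)\Rightarrow\mathsf C(z+v,s+1)$ for $\|v\|\le m$.

(R2) $\mathsf G_k(z,s),\ \mathsf H(z,s)\Rightarrow\mathsf G_k(z+v,s+1)$ for $v\in V_k$, and likewise for $\mathsf G_k'$ and $V_k'$.

(R3) $\mathsf H(z,s),\ \mathsf C(z+e,s)\Rightarrow\mathsf H(z+e,s)$ for $\|e\|\le1$. The same rule holds for $\mathsf X$ when $e\in\{0\}\times\mathbb Z^2$, and for $\mathsf Y$ when $e\in\mathbb Z^2\times\{0\}$.

(R4) $\mathsf X(z,s)\Rightarrow\mathsf H(z,s)$ and $\mathsf Y(z,s)\Rightarrow\mathsf H(z,s)$.

(R5) $\mathsf X(z,s),\ \mathsf G_k(z+v,s)\Rightarrow\mathsf Y(z+v',s+1)$ and $\mathsf Y(z,s),\ \mathsf G_k'(z+v,s)\Rightarrow\mathsf X(z+v',s+1)$ for $\|v\|,\|v'\|\le m+1$.

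Up to translation there are finitely many rule instances.

*Claim 1. If an orbit exists, then every atom $\mathsf C(0,s)$, $s\ge0$, is derivable from the atoms at the origin.*

Let $Q_s=[-ms,ms]^4\cap\mathbb Z^4$. Put $z_s=\lfloor s(\xi_s,\xi_{s+1})\rfloor$ for even $s$, and $z_s=\lfloor s(\xi_{s+1},\xi_s)\rfloor$ for odd $s$. We show by induction that at level $s$ one can derive

- $\mathsf C$ on all of $Q_s$;
- $\mathsf G_k$ and $\mathsf G_k'$ on all sums of $s$ points of $V_k$ and $V_k'$, respectively;
- $\mathsf X$ at $z_s$ if $s$ is even, and $\mathsf Y$ at $z_s$ if $s$ is odd.

This is clear for $s=0$. If it holds for $s$, then (R4) and (R3) give $\mathsf H$ on $Q_s$. Rules (R1) and (R2) then give the first two assertions for $s+1$.

Let $s$ be even, the other case being symmetric. By rounding barycentric coordinates, every point of $sP_k$ lies within distance $m$ of a sum of $s$ vertices. So $z_s$ is within $m+1$ of a site labelled $\mathsf G_k$ for some $k$. Rule (R5) gives $\mathsf Y$ at $(\lfloor s\xi_s\rfloor,\lfloor(s+1)\xi_{s+1}\rfloor)$ on level $s+1$. Rule (R3) moves it inside $Q_{s+1}$ to $z_{s+1}$.

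*Claim 2. If no orbit exists, then only finitely many atoms are derivable from any finite set of atoms.*

Suppose that infinitely many atoms are derivable from atoms with $\|z\|,|s|\le r$. No rule lowers the level, and induction on the level shows that each level has finitely many derivable atoms. Hence arbitrarily high levels are reached. Each rule that raises the level has a premise labelled $\mathsf H$, $\mathsf X$ or $\mathsf Y$. Above level $r$, the label $\mathsf H$ can only originate from $\mathsf X$ or $\mathsf Y$ on the same level. So $\mathsf X$ or $\mathsf Y$ is derived at arbitrarily high levels $\ell$.

Trace such a derivation back through (R3) and (R5). On each level $s$ with $r<s\le\ell$ it carries one of the labels $\mathsf X,\mathsf Y$. Let $p_s\in\mathbb Z^2$ be the component of $z$ that (R3) leaves fixed for this label. A derived atom $\mathsf G_k(z,s)$ with $s>r$ satisfies $\operatorname{dist}(z,sP_k)\le r+rm$, and the symmetric statement holds for $\mathsf G_k'$. By (R5),

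$$\operatorname{dist}\Big((p_s,p_{s+1}),\ s\bigcup_kP_k\Big)\le r+rm+2(m+1)\qquad(r<s<\ell).$$

Consequently $(p_s/s,\ p_{s+1}/(s+1))$ lies within $c/s$ of the compact set $\bigcup_kP_k$, where $c$ does not depend on $\ell$. Keep the indices from $\lfloor\ell/2\rfloor$ onward, renumber them from $0$, and let $\ell\to\infty$ along a diagonal subsequence. The limit is an orbit, which proves the claim.

We now define the subspace. Introduce a variable $x_i$ for each atom $i$ and a variable $x_R$ for each rule instance $R$; these form $I_+$. Introduce also variables $a_t$ and $g_{t,e}$ for each site $t$ and each of the ten vectors $e=\pm e_1,\dots,\pm e_5$; these form $I_0$. Let $I_*=\emptyset$. For an atom $i$ at the site $t$, abbreviate $\tilde x_i=x_i+a_t$. The equations of $K$ are

$$x_R=2\sum_{k\text{ premise of }R}\tilde x_k-\tilde x_{i(R)},\qquad g_{t,e}=a_{t+e}-2a_t,$$

where $i(R)$ is the conclusion of $R$. They have the form (5), with integer matrices computable from the polytopes.

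Suppose that no orbit exists, and let $F\subset I_+$ be finite. By Claim 2, there is a finite set $S$ of atoms, closed under the rules, that contains the atoms in $F$ and the premises of the rule instances in $F$. Set $a=0$ and $g=0$, and let $x_i=0$ on $S$ and $x_i=1$ on the other atoms. Then $x_R=0$ if all premises of $R$ lie in $S$, and $x_R\ge1$ otherwise. This element of $K$ vanishes on $I_0$ and is nonnegative on $I_+$, where its zero set $Z$ is finite and contains $F$. Pairing it with a $Z$-certificate shows that $[Z]=Z$. So $[F]$ is finite, and $K$ is gap-free by Theorem 1.

Suppose that an orbit exists. By Claim 1 and induction on derivations, there are constants $c_s\ge1$ such that every element of $K$ with $x\ge0$ and $a\ge0$ satisfies

$$a_{(0,s)}\le\tilde x_{\mathsf C(0,s)}\le c_s\max\{\tilde x_i:\ i\text{ an atom at the origin}\}.\tag{7}$$

Choose a self-avoiding nearest-neighbour path $t_0=0,t_1,\dots$ that reaches the site $(0,2k)$ at a step $l_k$ with $2^{l_k}\ge kc_{2k}$, for every $k$. To do so, go far along a coordinate axis on each even level and return along the next level. Put $\bar a_{t_l}=2^l$ on the path and $\bar a_t=0$ elsewhere. Let $\bar g_{t,e}=\bar a_{t+e}-2\bar a_t$, which vanishes on the steps of the path.

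Give the variables in $I_+$ the cost $\delta_{\mathbb R_+}$. Confine $a_t$ to the segment with endpoints $0$ and $\bar a_t$, and $g_{t,e}$ to the segment with endpoints $0$ and $\bar g_{t,e}$. Finally, add the cost $1-a_0$. These costs have the prescribed type.

At a point of finite cost we have $a_{t_l}=2^la_0$, so (7) forces $a_0=0$. The zero vector has cost $1$, hence $\inf(P)=1$. Taking $a=\bar a$, $g=\bar g$ and all $\tilde x_i$ equal to a large constant shows that every truncated value is $0$. Thus $\sup(D)=0$.

Each property in the statement therefore holds exactly when no orbit exists, and Lemma 4 completes the proof. □

We do not know whether these properties are decidable for $d=2,3,4$.

## 7 Infinite horizon planning

We return to $M=\mathbb N$ and make Theorem 2 explicit. Let $A_t$ be matrices of a fixed size and let $b_t$ be arbitrary vectors. Let $f_t(x)=\sum_{j\in J}f_{t,j}(x^j)$, where the $f_{t,j}$ are nonnegative, proper, convex and lower semicontinuous. Consider

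$$(P')\qquad \inf\ \sum_{t\ge0}f_t(x_t)\qquad\text{s.t.}\quad\sum_{s=0}^tA_{t-s}x_s=b_t\quad(t\ge0),$$

$$(D')\qquad \sup\ \sum_{t\ge0}\langle\pi_t,b_t\rangle-\sum_{s\ge0}f_s^*\Big(\sum_{t\ge s}A_{t-s}^\top\pi_t\Big)\qquad\text{s.t.}\quad\pi\text{ has finite support}.$$

Let $(P'_T)$ be the problem that keeps only the costs and equations with $t\le T$.

**Corollary 1** *If the family $(f_{t,j})$ has a stationary type, then*

$$\inf(P')=\sup(D')=\lim_{T\to\infty}\inf(P'_T).$$

*If this value is finite and each $f_{t,j}$ with $j\in J_+$ attains its infimum, then $(P')$ has an optimal solution.*

*Proof* As in (1), the limit lies between $\sup(D')$ and $\inf(P')$. Write the equations as $Ax=b$.

Suppose that some $\pi$ of finite support has $A^\top\pi=0$ and $\langle\pi,b\rangle\ne0$. Its multiples give $\sup(D')=+\infty$, and we are done. Otherwise $A^\top\pi\mapsto\langle\pi,b\rangle$ is a well defined linear form. It extends to $\mathcal X^*$, and the extension is a solution $\hat x$ of $Ax=b$.

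As in [21, Sect. 8], translate the variables by $\hat x$. This preserves the type and turns $(P')$ into a problem (P) over the causal subspace (2). By Lemma 1(i), its dual is $(D')$. Apply Theorems 2 and 1. □

**Corollary 2** *Let $c_t\ge0$ be vectors whose zero entries occupy the same positions for all $t$. Then*

$$\inf\Big\{\sum_t\langle c_t,x_t\rangle:\ x\ge0,\ \sum_{s\le t}A_{t-s}x_s\ge b_t\text{ for all }t\Big\}$$

*equals the supremum of $\sum_t\langle\pi_t,b_t\rangle$ over all $\pi\ge0$ of finite support such that $\sum_{t\ge s}A_{t-s}^\top\pi_t\le c_s$ for all $s$. The infimum is attained when finite. In particular, the constraints have a solution if and only if they have one over every finite horizon.*

*Proof* Introduce slack variables. The nonnegative variables with positive cost belong to $J_0$. The slacks and the variables with zero cost belong to $J_+$. Apply Corollary 1, with $c_t=0$ for the last assertion. □

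Corollary 2 applies, for instance, to multicommodity flows over time in a finite network with fixed transit times and gains. Arcs may be uncapacitated or free of charge, and demands may vary arbitrarily.

The next consequence removes, for linear dynamics and polyhedral constraints, the compactness assumption classically used to pass from finite to infinite horizons in control [2]. The different question of whether a polyhedral system has an infinite trajectory from some initial state is treated in [19].

**Corollary 3** *Consider the system $s_{t+1}=\Phi s_t+\Gamma u_t$, with $s_0$ given and stage costs*

$$\beta^t\big(g(s_t,u_t)+\varphi(L(s_t,u_t))\big),\qquad\beta>0.$$

*Assume that $g$ is a nonnegative proper polyhedral convex function, $L$ is linear, and $\varphi$ is a nonnegative proper closed convex function with bounded sublevel sets. Then the finite horizon values increase to the infinite horizon value, which is attained when finite. In particular, if a closed polyhedral constraint on $(s_t,u_t)$ can be met from $s_0$ over every finite horizon, then it can be met forever.*

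*Proof* Give $s_t$ and $u_t$ zero cost. Add a block equal to $L(s_t,u_t)$ with cost $\beta^t\varphi$, a variable $r_t\ge0$ with cost $\beta^tr_t$, and a nonnegative slack for each inequality expressing $(s_t,u_t,r_t)\in\operatorname{epi}g$. The initial state enters only through $b_0$. The type is stationary, so Corollary 1 applies. For the last assertion, take $g$ to be an indicator function and $\varphi\circ L=0$. □

We end with two examples on the role of the hypotheses.

**Example 2** A change of type at a single index can create a gap. Consider the time-invariant equations

$$u_t-u_{t-1}=a_t,\qquad \theta_t-\theta_{t-1}+u_{t-1}=g_t\qquad(t\ge0),$$

with $u_{-1}=\theta_{-1}=0$. Require $\theta_t\ge0$ for all $t$, $a_0\in[0,1]$, $g_0\ge0$, and $a_t=g_t=0$ for $t\ge1$. Minimize $1-a_0$. Only $g_0$ departs from a stationary type. Since $\theta_t=g_0-ta_0$, the value is $1$, whereas every finite horizon value, and hence the dual value, is $0$.

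**Example 3** General closed convex blocks cannot be allowed. Let

$$p_{t+1}=0,\qquad\theta_{t+1}=\theta_t+g_t-1,\qquad(p_0,\theta_0)=(1,0),$$

with controls $(g_t,r_t)$ and the closed convex constraints $p_t,r_t,\theta_t\ge0$ and $g_t^2\le p_tr_t$. The control $g_0$ is arbitrary, but $g_t=0$ for $t\ge1$. Every finite horizon is feasible and the infinite horizon is not. Thus Corollary 3 fails already for one second-order cone constraint per period.
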